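# Projected Estimation for Matrix Factor Models without Weak Dependence

Claude

*Autonomous unpublished manuscript*

The projected estimator of Yu, He, Kong and Zhang was designed to improve the convergence rate of principal components, under assumptions that make both methods consistent. We ask which errors a projection is able to remove. After one change to the initial step, it removes every error of bounded mean square that contains no matrix factor of its own. Such errors may be pervasive across rows, across columns and over time, all at once. We show that every stationary ergodic three-way array of finite variance splits uniquely into five orthogonal components. One is a matrix factor model, and the other four form an error of this kind. For errors with arbitrary multiway clustering, we obtain the minimax rate for the loading spaces and a normal limit for the estimated loadings. The original estimator is inconsistent over this class, however often it is iterated. The new initial step also determines the two factor numbers separately, without iteration or an upper bound.

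## 1 Introduction

Wang, Liu and Chen (2019) proposed to model a series of $p_1\times p_2$ matrices by
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T, \tag{1.1}$$
where $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$ loading matrices, $F_t$ is the factor matrix and $E_t=(e_{tij})$ is the error. Methods based on autocovariances need serially correlated factors and serially uncorrelated errors (Wang et al., 2019; Han et al., 2024). Methods based on contemporaneous covariances need weakly dependent errors. They include the row and column principal component analysis (PCA) of Chen and Fan (2023) and the projected estimator of Yu et al. (2022), which multiplies $X_t$ by a PCA estimate of $C$ before estimating $R$.

Later analyses of the projected estimator keep weak dependence. He et al. (2024) relate the method to least squares, and Chen and Lam (2024) treat weak factors. The recent bounds of B. Chen et al. (2026) assume exponential mixing and a bounded variance of $u^\top E_tv$ for all unit vectors $u,v$.

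Yu et al. explain their gain by viewing the projection as a filter of the errors. Under their assumptions, however, the errors are already negligible before filtering. It is natural to ask how much more the filter can remove. With countries in rows and economic indicators in columns, consider
$$e_{tij}=a_i^\top\zeta_{tj}+b_j^\top\eta_{ti}+h_t^\top\gamma_{ij}+\varepsilon_{tij}. \tag{1.2}$$
The first term is a shock to one indicator in all countries. The second is a shock to all indicators of one country. The third is an unstructured exposure to a common shock, or a permanent cell effect if $h_t=1$. These terms create spiked eigenvalues in the row, column and vectorized covariance matrices, respectively. None of them has the form $RF_tC^\top$.

Let $N=Tp_1p_2$. We show that the relevant size of the error is
$$|\mathcal E|_0=\max_{\|u\|=\|v\|=1}\Big\{\frac1N\sum_{t=1}^T(u^\top E_tv)^2\Big\}^{1/2}, \tag{1.3}$$
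a normalized tensor spectral norm. Its square is the largest reduction in mean square obtainable by fitting one term $f_tr_ic_j$ to the errors. Thus $|\mathcal E|_0\to0$ says exactly that no matrix factor is left in them. Our results are as follows.

1. If the initial projector is replaced by the covariance matrix from which it was computed, projected estimation of strong factors is consistent whenever the errors have bounded mean square and $|\mathcal E|_0\to0$. Its iterates converge to the global least squares solution.
2. Stationary arrays satisfy this condition automatically, once the common component is suitably defined. Row and column PCA each estimate the common component together with a one-way component.
3. Under multiway clustering, which includes (1.2) and its nonlinear versions, the estimator of the row space has squared error of order $T^{-1}+p_2^{-1}+p_1^{-2}$. This rate is minimax, and the loadings are asymptotically normal.
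4. Under (1.2) and a rank condition, a second pass recovers the rate of Yu et al. when $T$, $p_1$ and $p_2$ are comparable.

Several papers model finitely many one-way factors or main effects explicitly, and keep weak dependence for the remainder (Yuan et al., 2023; Zhang et al., 2025; E. Chen et al., 2025; Liu et al., 2026). He et al. (2023) test between one-way and two-way structures. Gao and Tsay (2023) allow strong cross-sectional dependence in white noise errors. To our knowledge, no earlier result covers unmodelled strong dependence in all three directions.

We use several known ideas. The iteration is the orthogonal iteration of De Lathauwer et al. (2000), for which Luo et al. (2021) give deterministic bounds from a good starting point. Our initial matrices are two steps of the power method for the nearest Kronecker product (Van Loan and Pitsianis, 1993; Masak et al., 2023). Low-rank approximation with a remainder small in (1.3) appears in Fernandez de la Vega et al. (2005). Our decomposition is in the spirit of Chamberlain and Rothschild (1983) and Forni and Lippi (2001). Its proof uses the duality between structure and uniformity found in Host (2009) and Gowers (2010).

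Section 2 describes the estimator, and Section 3 states the theory. Section 4 gives counterexamples for the usual initial estimators, and Section 5 concludes. The proofs are in the Supplementary Material.

We use the following notation. Limits are taken as $n=\min\{T,p_1,p_2\}\to\infty$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $\lambda_j$ is the $j$th largest eigenvalue, and $M^+$ is the pseudoinverse. We write $\lesssim$ for inequality up to a constant.

An array $\mathcal Y=(y_{tij})$ has time slices $Y_t$, and its modes $1,2,3$ are rows, columns and time. The array $P\mathcal YQ$ has slices $PY_tQ$. We put $\langle\mathcal Y,\mathcal Z\rangle=N^{-1}\sum y_{tij}z_{tij}$ and $\|\mathcal Y\|^2=\langle\mathcal Y,\mathcal Y\rangle$. The mode-$m$ unfolding divided by $\sqrt N$ is $Y_{(m)}$, and
$$M_m(\mathcal Y)=Y_{(m)}Y_{(m)}^\top,\qquad |\mathcal Y|_m=\|Y_{(m)}\|,\qquad m=1,2,3.$$

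## 2 Matrix factor model and projected estimators

### 2.1 Matrix factor model

Write (1.1) as $\mathcal X=\mathcal S+\mathcal E$, with $1\le k_m<p_m$. Let $P_1$ and $P_2$ be the orthogonal projectors onto the column spaces of $R$ and $C$. Define
$$\sigma^2=\min_{m=1,2}\lambda_{k_m}\{M_m(\mathcal S)\},\qquad \rho=\frac{|\mathcal E|_0}{\sigma},\qquad \kappa=\frac{\|\mathcal S\|+\|\mathcal E\|}{\sigma}\ge1. \tag{2.1}$$
Strong factors correspond to $\sigma$ of order one.

Arrays of the forms
$$f_tr_ic_j,\qquad r_iz_{tj},\qquad c_jz_{ti},\qquad f_tz_{ij}$$
are called *atoms of types* $0,1,2,3$, respectively. For $m=0,1,2,3$, the norm $|\mathcal Y|_m$ is the largest inner product of $\mathcal Y$ with an atom of type $m$ and unit norm. Hence $|\mathcal Y|_0\le|\mathcal Y|_m\le\|\mathcal Y\|$. The norm $|\cdot|_0$ is symmetric in the three modes. It does not increase when any mode is multiplied by a matrix of norm at most one.

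### 2.2 Projected estimation

Define the linear maps
$$\Phi_1(W)=\frac1N\sum_tX_tWX_t^\top,\qquad \Phi_2(W)=\frac1N\sum_tX_t^\top WX_t .$$
Row and column PCA use $\hat M_m=\Phi_m(I)=M_m(\mathcal X)$. Yu et al. estimate $P_1$ by the leading rank-$k_1$ eigenprojector of $\Phi_1(Q)$, where $Q$ is the leading rank-$k_2$ eigenprojector of $\hat M_2$.

Two properties of a positive semidefinite weight $W$ matter in this step. The error contributes at most $\operatorname{tr}(W)|\mathcal E|_0^2$, so the trace should be bounded. The signal survives if $W$ is bounded below on the range of $C$. Neither property requires $W$ to be close to $P_2$.

### 2.3 Initial projection matrices

When the errors are pervasive, the leading eigenvectors of $\hat M_2$ may miss the range of $C$. The matrix $\hat M_2$ itself still has both properties. We therefore start from
$$G_1=\Phi_1(\hat M_2),\qquad G_2=\Phi_2(\hat M_1), \tag{2.2}$$
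which involve no tuning parameter and no factor number.

**Algorithm 1** (Projected estimation with a covariance-weighted start)

*Input:* $X_1,\dots,X_T$ and $k_1,k_2$.

1. For $m=1,2$, let $\hat P_m^{(0)}$ be the leading rank-$k_m$ eigenprojector of $G_m$.
2. For $l=1,2,\dots$ and $m=1,2$, let $\hat P_m^{(l)}$ be the leading rank-$k_m$ eigenprojector of $\Phi_m(\hat P_{3-m}^{(l-1)})$.

*Output:* $\hat P_1^{(l)}$, $\hat P_2^{(l)}$ and $\hat{\mathcal S}^{(l)}=\hat P_1^{(l)}\mathcal X\hat P_2^{(l)}$.

Step 2 is the recursion of Yu et al. All the statistical results below hold already for $l=1$.

## 3 Theoretical results

The factor numbers are fixed, and are treated as known until Section 3.5. Results stated for rows hold for columns by transposition.

### 3.1 Technical assumptions

Each theorem names the assumption it uses.

**Assumption A. No matrix factor in the errors.** The quantities $\sigma^{-1}$, $\|\mathcal S\|$ and $\|\mathcal E\|$ are $O_p(1)$, and $|\mathcal E|_0=o_p(1)$.

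**Assumption B. Stationarity.** The data are a block of a random field $(x_{tij})$ on $\mathbb Z^3$ that is strictly stationary and ergodic under the group of shifts, with $\mathbb Ex_{tij}^2<\infty$.

The assumptions of Yu et al. imply Assumption A, since the proof of their Lemma B.1 gives $|\mathcal E|_1=o_p(1)$. Assumption B does not mention a factor model. It allows randomly drawn loadings that stay fixed over time.

**Assumption C. Multiway clustering.** The array $\mathcal S$ is nonrandom, with $\sigma\ge1/K$ and $\|\mathcal S\|\le K$. For arbitrary measurable functions $g_{tij}$,
$$e_{tij}=g_{tij}(\eta_{ti},\zeta_{tj},\gamma_{ij},\varepsilon_{tij}),\qquad \mathbb Ee_{tij}=0,\qquad \mathbb Ee_{tij}^4\le K,$$
where all the variables $\eta_{ti},\zeta_{tj},\gamma_{ij},\varepsilon_{tij}$ are mutually independent.

**Assumption D. Sampled rows and columns.** We have $x_{tij}=r_i^\top F_tc_j+e_{tij}$, with $r_i=r(\alpha_i)$, $c_j=c(\beta_j)$, $F_t=F(\xi_t)$ and
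$$e_{tij}=g(\xi_t,\alpha_i,\beta_j,\eta_{ti},\zeta_{tj},\gamma_{ij},\varepsilon_{tij}).$$

1. The seven families are independent. The sequence $(\xi_t)$ is stationary and ergodic, and the other six are i.i.d.
2. Given $(\xi_t,\alpha_i,\beta_j)$, the error has mean zero and fourth moment at most $K$.
3. The loadings are bounded, with $\mathbb Er_ir_i^\top=I$ and $\mathbb Ec_jc_j^\top=I$. The matrices $\Sigma_1=\mathbb EF_tF_t^\top$ and $\Sigma_2=\mathbb EF_t^\top F_t$ are finite and positive definite.

These are the latent variable forms of Aldous (1981) and Hoover (1979), which underlie inference with multiway clustering (Davezies et al., 2021; Menzel, 2021). Errors sharing two indices may be perfectly correlated, so the series $(E_t)$ need not be mixing.

The errors may also have infinitely many pervasive directions. For example, take $e_{tij}=\mathbf 1\{\zeta_{tj}\le i/p_1\}-i/p_1$ with uniform $\zeta_{tj}$. The $a$th eigenvalue of $M_1(\mathcal E)$ then tends to $(\pi a)^{-2}$, that of the Brownian bridge.

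**Assumption E. Finitely many pervasive errors.** Assumption C holds with errors of the form (1.2).

1. The vectors $a_i,b_j,h_t$ are nonrandom and bounded, with fixed dimensions $q_1,q_2,q_3$. The eigenvalues of $p_2^{-1}\sum_jb_jb_j^\top$ and $T^{-1}\sum_th_th_t^\top$ are bounded away from zero.
2. All coordinates of the random terms are independent, with mean zero, unit variance and bounded fourth moments.
3. Let $\Pi_2$ and $\Pi_3$ project onto the column spaces of $(b_1,\dots,b_{p_2})^\top$ and $(h_1,\dots,h_T)^\top$. Let $\mathcal S^\dagger$ be $\mathcal S$ multiplied by $I-\Pi_m$ in modes $m=2,3$. Then $\lambda_{k_m}\{M_m(\mathcal S^\dagger)\}$ is bounded away from zero for $m=1,2$.

### 3.2 Accuracy of the projected estimators

The first theorem is deterministic, so the errors may depend on the factors and loadings in any way.

**Theorem 3.1 (Error bounds).** *There is $\delta_0>0$ such that the following hold for $m=1,2$ and all $l\ge1$ whenever $\sigma>0$ and $\kappa\rho\le\delta_0$. Both $\delta_0$ and the implied constants depend only on $k_1,k_2$.*

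1. *The initial matrices satisfy*
$$\lambda_{k_m}(G_m)\ge\sigma^4/16,\qquad \lambda_{k_m+1}(G_m)\le\sigma^4\kappa^2\rho^2,\qquad \|\hat P_m^{(0)}-P_m\|\le4\kappa\rho .$$
2. *We have $\|\hat P_m^{(l)}-P_m\|\lesssim\rho$ and $\|\hat{\mathcal S}^{(l)}-\mathcal S\|\lesssim|\mathcal E|_0$.*
3. *With $\Xi=N^{-1}\sum_tE_tS_t^\top$,*
$$\big\|\hat P_1^{(l)}P_1-P_1-(I-P_1)\,\Xi\,M_1(\mathcal S)^+\big\|\lesssim\kappa^3\rho^2. \tag{3.1}$$
4. *The criterion $\|\mathcal X-Q_1\mathcal XQ_2\|$ has a unique global minimizer $(P_1^*,P_2^*)$ over orthogonal projectors of ranks $k_1,k_2$, and $\|\hat P_m^{(l)}-P_m^*\|\lesssim2^{-l}\rho$. The same holds from any initial projectors within distance $1/2$ of $P_1,P_2$.*

**Corollary 3.1.** *Under Assumption A, Algorithm 1 consistently estimates $P_1$, $P_2$ and $\mathcal S$.*

By part 4, our recursion and that of Yu et al. have the same limit under their assumptions, with probability tending to one. The linear term in (3.1) has a simple meaning. Indeed,
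$$L:=\Xi\,M_1(\mathcal S)^+R=\Big(\sum_tE_tCF_t^\top\Big)\Big(\sum_tF_tC^\top CF_t^\top\Big)^{-1} \tag{3.2}$$
is the error of the least squares estimator of $R$ when $C$ and all the $F_t$ are observed.

### 3.3 Stationary arrays

We next identify what the estimators converge to when no model is assumed. Let $d_{m,q}(\mathcal Y)$ be the distance in $\|\cdot\|$ from $\mathcal Y$ to the sums of at most $q$ atoms of type $m$. A stationary field with sample block $\mathcal Y$ is called

- *$m$-structured* if $\sup_{T,p_1,p_2}\mathbb E\,d_{m,q}(\mathcal Y)^2\to0$ as $q\to\infty$;
- *$m$-negligible* if $\mathbb E|\mathcal Y|_m^2\to0$ as $n\to\infty$.

A $0$-structured field is a matrix factor model of possibly infinite order. Types $1$, $2$ and $3$ correspond to row, column and vectorized factor models.

**Theorem 3.2 (Decomposition).** *Let Assumption B hold.*

1. *There is an almost surely unique decomposition into jointly stationary, square-integrable fields,*
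$$x=s+y^{(1)}+y^{(2)}+y^{(3)}+w, \tag{3.3}$$
*with the following properties. The field $s$ is $0$-structured. Each $y^{(m)}$ is $m$-structured and $0$-negligible. The field $w$ is $m$-negligible for $m=1,2,3$. The five fields are orthogonal in $L^2$ at all lags.*
2. *For $m=1,2,3$,*
$$\|M_m(\mathcal X)-M_m(\mathcal S)-M_m(\mathcal Y^{(m)})\|=o_p(1).$$
3. *For $m=1,2$, let $k_m\in\{0,1,\dots,\infty\}$ be the rank of the mode-$m$ unfolding of the infinite array $s$. It is nonrandom. For fixed $j$, we have $\lambda_j(G_m)=o_p(1)$ if $j>k_m$, and $1/\lambda_j(G_m)=O_p(1)$ if $j\le k_m$.*
4. *If $1\le k_1,k_2<\infty$, then $s_{tij}=r_i^\top F_tc_j$, and Assumption A holds with $e=x-s$.*

For stationary arrays, finite nonzero order is therefore the only restriction needed for consistency. Both the strength of the factors and the condition on the errors follow from it. The eigenvalues of $\hat M_m$ mix $s$ with $y^{(m)}$, whereas the number of nonvanishing eigenvalues of $G_m$ is determined by $s$ alone. In the stationary version of (1.2), with i.i.d. shocks and bounded coefficients, the four error terms are the last four terms of (3.3).

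### 3.4 Rates and limiting distributions under clustering

Let $\mathcal P$ be the class of models satisfying Assumption C with given $K,k_1,k_2$.

**Theorem 3.3 (Minimax rate).** *Uniformly over $\mathcal P$ and $l\ge1$, we have $\mathbb E|\mathcal E|_0^4\lesssim n^{-2}$ and*
$$\mathbb E\|\hat P_1^{(l)}-P_1\|^2\lesssim\frac1T+\frac1{p_2}+\frac1{p_1^2}.$$
*If $k_1=k_2=1$, $K\ge12$ and $n$ is large, every estimator $\hat P$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\hat P-P_1\|^2\gtrsim\frac1T+\frac1{p_2}+\frac1{p_1^2}.$$

The first two terms of the lower bound persist when $C$ and $F_t$ are known. The third is proved with loadings concentrated on two rows.

For the limiting distribution, choose a $p_1\times k_1$ matrix $\hat R$, with rows $\hat r_i^\top$, such that $\hat R\hat R^\top=p_1\hat P_1^{(l)}$. Put $\hat H=\hat R^\top R/p_1$. For a fixed row $i$, define
$$\psi_{tj}=F_tc_je_{tij},\qquad \psi_t^{(1)}=\mathbb E(\psi_{tj}\mid\alpha_i,\xi_t,\eta_{ti}),\qquad \psi_j^{(2)}=\mathbb E(\psi_{tj}\mid\alpha_i,\beta_j,\gamma_{ij}).$$
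Let $V_{1i}$ and $V_{2i}$ be the covariance matrices of $\psi_t^{(1)}$ and $\psi_j^{(2)}$ given $\alpha_i$.

**Theorem 3.4 (Asymptotic normality).** *Let Assumption D hold, with $V_{1i}$ and $V_{2i}$ almost surely positive definite. If $\min\{T,p_2\}=o(p_1^2)$, then for every $l\ge1$,*
$$\Big(\frac{V_{1i}}T+\frac{V_{2i}}{p_2}\Big)^{-1/2}\Sigma_1(\hat H^\top\hat r_i-r_i)\stackrel d\longrightarrow\mathcal N(0,I_{k_1}).$$

This is the limit for a regression of row $i$ on observed regressors $F_tc_j$, with errors clustered by time and by column.

A faster rate is available under Assumption E. For $m=2,3$, let $\hat\Pi_m$ be the leading rank-$q_m$ eigenprojector of $M_m(\mathcal X-\hat{\mathcal S}^{(1)})$. Multiply $\mathcal X$ by $I-\hat\Pi_m$ in these two modes and run Algorithm 1 again. Call the resulting row projector $\check P_1$. Removing nuisance directions by a complementary projection is a familiar device; see Gao and Tsay (2023) and E. Chen et al. (2025).

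**Theorem 3.5 (Second pass).** *Under Assumption E with known $q_2,q_3$, we have $\|\check P_1-P_1\|^2=O_p(n^{-2})$.*

When $T\asymp p_1\asymp p_2$, this equals the rate $(Tp_2)^{-1}$ obtained by Yu et al. under weak dependence. Some condition like E.3 is needed, because the first lower bound in Theorem 3.3 uses additive errors.

### 3.5 Determining the factor numbers

The eigenvalue ratio of Yu et al. needs $k_2$ to estimate $k_1$, and conversely. They resolve this by iterating from an upper bound. Since (2.2) involves neither number, we apply the ratio of Lam and Yao (2012) and Ahn and Horenstein (2013) directly:
$$\hat k_m=\arg\max_{1\le j<p_m}\frac{\lambda_j(G_m)}{\lambda_{j+1}(G_m)+\delta},\qquad \delta>0 .$$

**Theorem 3.6 (Factor numbers).**

1. *For any data and any $k_1<p_1$, $k_2<p_2$, put $\mu=\max_m\lambda_{k_m+1}(G_m)$. Let $d$ be the infimum of $|\mathcal E|_0$ over all representations (1.1) of the data. Then*
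$$\mu^{1/2}\le\|\mathcal X\|\,d,\qquad d\le2\mu^{1/4}.$$
2. *Under Assumption A, if $\delta\to0$ and $|\mathcal E|_0^2=O_p(\delta)$, then $\Pr(\hat k_1=k_1,\hat k_2=k_2)\to1$.*

Part 1 makes the condition on the errors checkable. Data of bounded mean square admit a representation with $|\mathcal E|_0\to0$ if and only if two computable eigenvalues tend to zero. Under Assumption C or D, one may take $\delta\asymp1/n$.

## 4 Two examples

In both examples $T=p_1=p_2=n$ and $k_1=k_2=1$.

### 4.1 The PCA start can fail at every iteration

Let $n$ be even and let $X_t$ be block diagonal, with two blocks of size $n/2$. In the first block put $x_{tij}=f_t$, where $f_t=\pm1$. In the second put $x_{tij}=2(\eta_{ti}+\zeta_{tj})$, with independent standard normal variables. Assumption C holds, and the first block is the signal.

Each $\hat M_m$ is block diagonal. The largest eigenvalue of its first block is $1/4$, while that of its second block tends to $1$ in probability. With probability tending to one, both PCA estimates are thus supported on the second block. If $Q$ is supported there, so is $\Phi_m(Q)$. Every iterate of the original recursion is then orthogonal to the true loading space.

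### 4.2 The three Gram matrices are insufficient

Let $J=(n-2)^{-1/2}\operatorname{diag}(0,0,1,\dots,1)$ and
$$N^{-1/2}x_{tij}=\mathbf 1\{t=i=j=1\}+\mathbf 1\{i=2\}J_{tj}+\mathbf 1\{j=2\}J_{ti}+\mathbf 1\{t=2\}J_{ij}.$$
With the first term as signal, $\sigma=1$, $\|\mathcal E\|^2=3$ and $|\mathcal E|_0\le3(n-2)^{-1/2}$. For $m=1,2,3$,
$$M_m(\mathcal X)=\operatorname{diag}\{1,1,2/(n-2),\dots,2/(n-2)\}.$$
Exchanging the labels $1$ and $2$ in every mode leaves these matrices unchanged, but replaces the loading spaces by orthogonal ones. No function of the three matrices alone is therefore consistent under Assumption A.

## 5 Conclusions and discussions

Projection does more than reduce the variance of PCA. From a suitable start, it separates the matrix factors from one-way and vectorized factors that need not be modelled or counted. Its consistency does not rest on weak dependence.

The theory has limits. The condition $\kappa\rho\le\delta_0$ is not claimed to be optimal for weak factors. Theorem 3.4 excludes degenerate cluster variances, where the quadratic remainder can be as large as the linear term. Inference that is valid both with and without clustering is left open. We also have not studied finite-sample behaviour numerically.

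## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81.

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Chen, E. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118.

Chen, E., Han, Y., Li, J. and Xu, K. (2025). Modewise additive factor model for matrix time series. Preprint.

Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Ann. Statist.* 52.

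Davezies, L., D'Haultfœuille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. *Ann. Statist.* 49.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.* 21.

Fernandez de la Vega, W., Kannan, R., Karpinski, M. and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *Proc. STOC*.

Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17.

Gao, Z. and Tsay, R. S. (2023). A two-way transformed factor model for matrix-variate time series. *Econom. Stat.* 27.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.* 42.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52.

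He, Y., Kong, X., Trapani, L. and Yu, L. (2023). One-way or two-way factor model for matrix sequences? *J. Econometrics* 235.

He, Y., Kong, X., Yu, L., Zhang, X. and Zhao, C. (2024). Matrix factor analysis: from least squares to iterative projection. *J. Bus. Econom. Statist.* 42.

Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Host, B. (2009). Ergodic seminorms for commuting transformations and applications. *Studia Math.* 195.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, K., Lam, C. and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

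Luo, Y., Raskutti, G., Yuan, M. and Zhang, A. R. (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. *J. Mach. Learn. Res.* 22.

Masak, T., Sarkar, S. and Panaretos, V. M. (2023). Separable expansions for covariance estimation via the partial inner product. *Biometrika* 110.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*. Kluwer.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229. arXiv:2003.10285.

Yuan, C., Gao, Z., He, X., Huang, W. and Guo, J. (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. *J. R. Stat. Soc. B* 85.

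Zhang, X., Liu, C. C., Guo, J., Yuen, K. C. and Welsh, A. H. (2025). Modeling and learning on high-dimensional matrix-variate sequences. *J. Amer. Statist. Assoc.* 120.

# Supplementary Material

Sections A–F prove Theorems 3.1–3.6 in order. Each auxiliary lemma follows the proof that first uses it.

## A Proof of Theorem 3.1: error bounds

Rescale so that $\sigma=1$, and put $k=\max\{k_1,k_2\}$. Since $\kappa\ge1$, we have $\rho\le\delta_0$. We treat rows, as columns are symmetric.

For $W\succeq0$, let
$$A_Y=N^{-1/2}(Y_1W^{1/2},\dots,Y_TW^{1/2}),$$
so that $\Phi_1(W)=A_XA_X^\top$ and $A_X=A_S+A_E$. Lemma A.1(a) gives
$$\|A_E\|\le(\operatorname{tr}W)^{1/2}|\mathcal E|_0. \tag{A.1}$$
Since $S_t=S_tP_2$,
$$P_2WP_2\succeq\tfrac14P_2\quad\text{implies}\quad A_SA_S^\top\succeq\tfrac14M_1(\mathcal S). \tag{A.2}$$
In that case $A_S$ has the same range as $P_1$, and its $k_1$th singular value is at least $1/2$.

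**Part 1.** Take $W=\hat M_2$, whose trace is $\|\mathcal X\|^2\le\kappa^2$. For a unit vector $v$ in the range of $P_2$,
$$(v^\top\hat M_2v)^{1/2}\ge\Big(N^{-1}\sum_t\|P_1X_tv\|^2\Big)^{1/2}\ge1-\sqrt k\rho\ge\tfrac12 .$$
Thus (A.2) applies, and $\|A_E\|\le\kappa\rho\le1/4$. Weyl's inequality for singular values and Lemma A.1(c) give the three bounds.

**Part 2.** Let $Q$ be a rank-$k_2$ projector with $\|Q-P_2\|\le1/2$. Take $W=Q$, put $B=\Phi_1(Q)$, and let $\hat P$ be the leading rank-$k_1$ eigenprojector of $B$. Again (A.2) applies, and now $\|A_E\|\le\sqrt k\rho$. Hence
$$\|\hat P-P_1\|\le4\sqrt k\rho,\qquad \|(I-\hat P)S_{(1)}\|\le2\|(I-\hat P)A_S\|\le4\sqrt k\rho, \tag{A.3}$$
$$\lambda_{k_1}(B)\ge1/16,\qquad \lambda_{k_1+1}(B)\le k\rho^2\le1/32. \tag{A.4}$$
By part 1 and induction, these hold at every step. Dropping the superscript $l$,
$$\hat{\mathcal S}-\mathcal S=\hat P_1\mathcal E\hat P_2-(I-\hat P_1)\mathcal S-\hat P_1\mathcal S(I-\hat P_2).$$
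The three terms have norms at most $k\rho$, $4k\rho$ and $4k\rho$.

**Part 3.** Take $Q=\hat P_2^{(l-1)}$, so that $\|Q-P_2\|_*\lesssim\kappa\rho$. Put $M=M_1(\mathcal S)$ and $P^\perp=I-P_1$. Lemma A.1(a) and the identity $P^\perp X_t=P^\perp E_t$ give
$$\|\Xi\|\lesssim\kappa\rho,\qquad \|B-M\|\lesssim\kappa^3\rho,\qquad \|P^\perp B-P^\perp\Xi\|\lesssim\kappa^2\rho^2 .$$
Also $\hat PB=B\hat P$, $\Xi P_1=\Xi$ and $\|\hat P-P_1\|\lesssim\rho$. Writing $\approx$ for equality up to $O(\kappa^3\rho^2)$ in spectral norm,
$$P^\perp\hat PM\approx P^\perp\hat PB=P^\perp B\hat P\approx P^\perp\Xi\hat P\approx P^\perp\Xi .$$
Multiply on the right by $M^+$, which has norm at most one and satisfies $MM^+=P_1$. Since $\|P_1\hat PP_1-P_1\|=\|(I-\hat P)P_1\|^2\lesssim\rho^2$, we obtain (3.1).

**Part 4.** Let $\mathsf B_m$ be the set of rank-$k_m$ projectors within $4k\rho$ of $P_m$. By (A.3), one step from any admissible start lands in $\mathsf B_1\times\mathsf B_2$, and this set is mapped into itself.

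Take $Q,Q'\in\mathsf B_2$, with associated $B,B'$ and $\hat P,\hat P'$. The matrix $D=(I-\hat P)\hat P'$ satisfies
$$DB'-BD=(I-\hat P)(B'-B)\hat P' .$$
By (A.4), the left side has norm at least $\|D\|/32=\|\hat P-\hat P'\|/32$. By Lemma A.1(a) and (A.3), the right side has norm at most
$$\|Q-Q'\|_*\,|(I-\hat P)\mathcal X|_0\,|\mathcal X|_0\lesssim\kappa\rho\|Q-Q'\| .$$
For small $\delta_0$, the update is therefore a contraction with factor $1/2$ on $\mathsf B_1\times\mathsf B_2$, in the maximum of the two distances.

A global minimizer $(P_1^*,P_2^*)$ exists by compactness. Put $\mathcal S^*=P_1^*\mathcal XP_2^*$. From $\|\mathcal X-\mathcal S^*\|\le\|\mathcal E\|$ and Lemma A.1(b),
$$\|\mathcal S^*-\mathcal S\|^2\le2\langle\mathcal E,\mathcal S^*-\mathcal S\rangle\le4k\rho\|\mathcal S^*-\mathcal S\| .$$
Hence $\|P_m^*-P_m\|\le\|(I-P_m^*)S_{(m)}\|\le4k\rho$. Optimality in each argument makes $P_m^*$ the leading eigenprojector of $\Phi_m(P^*_{3-m})$. Every minimizer is thus the unique fixed point of the contraction. ∎

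**Lemma A.1.**

(a) *For symmetric $W$, $\|N^{-1}\sum_tY_tWZ_t^\top\|\le\|W\|_*|\mathcal Y|_0|\mathcal Z|_0$.*

(b) *If two unfoldings of $\mathcal Z$ have ranks at most $q$ and $q'$, then $|\langle\mathcal Y,\mathcal Z\rangle|\le\sqrt{qq'}\,|\mathcal Y|_0\|\mathcal Z\|$.*

(c) *Let $A=A_0+A_1$, where $A_0$ has rank $q$, range projector $P$ and $q$th singular value $\tau$. If $\hat P$ is a leading rank-$q$ eigenprojector of $AA^\top$, then*
$$\|(I-\hat P)A_0\|\le2\|A_1\|,\qquad \|\hat P-P\|\le2\|A_1\|/\tau .$$

(d) *If $\hat P$ is a leading rank-$q$ eigenprojector of $G_1$, then $|(I-\hat P)\mathcal X|_0\le\lambda_{q+1}(G_1)^{1/4}$.*

*Proof.* (a) For $W=vv^\top$ with $\|v\|=1$, this is the Cauchy–Schwarz inequality. Sum over the spectral decomposition of $W$.

(b) Expanding in orthonormal bases of the two modes writes $\mathcal Z$ as a sum of at most $qq'$ orthogonal atoms of type $0$. Apply the Cauchy–Schwarz inequality to their norms.

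(c) The norm $\|(I-\hat P)A\|$ is the $(q+1)$th singular value of $A$, which is at most $\|A_1\|$. Moreover, $\|\hat P-P\|=\|(I-\hat P)P\|\le\|(I-\hat P)A_0\|/\tau$.

(d) For unit vectors $u,v$, let $W=\Phi_2(uu^\top)$. Then $0\preceq W\preceq\hat M_2$, so
$$u^\top G_1u=\operatorname{tr}(W\hat M_2)\ge\operatorname{tr}(W^2)\ge(v^\top Wv)^2=\Big\{N^{-1}\sum_t(u^\top X_tv)^2\Big\}^2 .$$
Maximize over $v$ and over $u$ in the range of $I-\hat P$. ∎

## B Proof of Theorem 3.2: decomposition of stationary arrays

Work on the path space, with shifts $\theta_z$ for $z\in\mathbb Z^3$. Identify $h\in L^2$ with the field $(h\circ\theta_z)_z$, and write $\mathcal H$ for its sample block. Let $\mathsf K_m$ and $\mathsf N_m$ be the sets of $m$-structured and $m$-negligible elements. They are shift-invariant linear subspaces. They are closed because $d_{m,q}$ and $|\cdot|_m$ are $1$-Lipschitz in $\|\cdot\|$, and $\mathbb E\|\mathcal H\|^2=\mathbb Eh^2$.

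We repeatedly use
$$|\langle\mathcal Y,\mathcal Z\rangle|\le\|\mathcal Y\|\,d_{m,q}(\mathcal Z)+q\,|\mathcal Y|_m\|\mathcal Z\| . \tag{B.1}$$
To prove it, approximate $\mathcal Z$ by a sum $\mathcal Z'$ of $q$ atoms. Projecting $\mathcal Z$ onto the line through $\mathcal Z'$, we may assume $\|\mathcal Z'\|\le\|\mathcal Z\|$. Then bound $\langle\mathcal Y,\mathcal Z'\rangle$ by Lemma A.1(b) if $m=0$, and by the singular value decomposition otherwise.

**Part 1.** By Lemma B.1, $\mathsf K_m^\perp=\mathsf N_m$. For $m\ge1$, we have $\mathsf K_0\subset\mathsf K_m$, so
$$\mathsf K_m=\mathsf K_0\oplus\mathsf A_m,\qquad \mathsf A_m=\mathsf K_m\cap\mathsf N_0 .$$
Let $m\ne m'$ lie in $\{1,2,3\}$. The distance $d_{m,q}(\mathcal Y)$ is attained by applying a projector of rank at most $q$ in mode $m$. Applied to a unit atom of type $m'$, this projector gives an array of norm at most one, with ranks at most $q$ and $1$ in modes $m$ and $m'$. Lemma A.1(b) then yields
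$$|\mathcal Y|_{m'}\le d_{m,q}(\mathcal Y)+\sqrt q\,|\mathcal Y|_0 .$$
Letting $n\to\infty$ and then $q\to\infty$ shows that
$$\mathsf A_m\subset\mathsf N_{m'}=\mathsf K_{m'}^\perp. \tag{B.2}$$
Consequently,
$$L^2=\mathsf K_0\oplus\mathsf A_1\oplus\mathsf A_2\oplus\mathsf A_3\oplus(\mathsf N_1\cap\mathsf N_2\cap\mathsf N_3)$$
is an orthogonal sum of shift-invariant subspaces. This proves existence and orthogonality.

The argument does not use ergodicity, so it also applies on the joint path space of any competing decomposition. Both decompositions are defined on that space, and must therefore coincide.

**Part 2.** By (B.2), $x-s-y^{(m)}$ is $m$-negligible. It remains to bound the cross term $Y_{(m)}S_{(m)}^\top$, where $\mathcal Y=\mathcal Y^{(m)}$. For unit vectors $u,u'$, the number $u^\top Y_{(m)}S_{(m)}^\top u'$ is the inner product of $\mathcal S$ with $\mathcal Y$ multiplied by $u'u^\top$ in mode $m$. By (B.1),
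$$\|Y_{(m)}S_{(m)}^\top\|\le\|\mathcal Y\|d_{0,q}(\mathcal S)+q|\mathcal Y|_0\|\mathcal S\| .$$
Letting $n\to\infty$ and then $q\to\infty$ shows that this is $o_p(1)$.

**Part 3.** The ranks are shift invariant, hence nonrandom. Take $m=1$ and $e=x-s\in\mathsf N_0$. If $j>k_1$, then $A_S$ has rank less than $j$, and (A.1) gives
$$\lambda_j(G_1)\le\|\mathcal X\|^2|\mathcal E|_0^2=o_p(1).$$

Now let $j\le k_1$. There is a finite box $\Lambda$ with $b=\mathbb E\,d_{1,j-1}(s|_\Lambda)^2>0$, where norms on $\Lambda$ are normalized by its number of cells $|\Lambda|$. Each cell belongs to at most $|\Lambda|$ translates of $\Lambda$. Summing over the translates inside the sample,
$$d_{1,j-1}(\mathcal S)^2\ge N^{-1}\sum_zd_{1,j-1}(s|_{\Lambda+z})^2=b+o_p(1), \tag{B.3}$$
by the mean ergodic theorem for $\mathbb Z^3$.

Let $\hat P$ be a leading rank-$(j-1)$ eigenprojector of $G_1$, and put $\mathcal D=(I-\hat P)\mathcal S$. By (B.1) and Lemma A.1(d),
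$$d_{1,j-1}(\mathcal S)^2\le\|\mathcal D\|^2=\langle\mathcal D,\mathcal S\rangle\le\|\mathcal S\|\big\{d_{0,q}(\mathcal S)+q\lambda_j(G_1)^{1/4}+q|\mathcal E|_0\big\}.$$
Given $\tau>0$, fix $q$ so that $\|\mathcal S\|d_{0,q}(\mathcal S)\le b/2$ with probability at least $1-\tau$, for all sample sizes. On that event, $q\|\mathcal S\|\lambda_j(G_1)^{1/4}\ge b/2+o_p(1)$. Since $\|\mathcal S\|=O_p(1)$ and $\tau$ is arbitrary, $1/\lambda_j(G_1)=O_p(1)$.

**Part 4.** Choose $k_1$ row slices of $s$ spanning all its row slices, and $k_2$ column slices spanning all its column slices. Expanding in both gives $s_{tij}=r_i^\top F_tc_j$, where $F_t$ is the submatrix on the chosen rows and columns. By (B.3),
$$\lambda_{k_1}\{M_1(\mathcal S)\}=d_{1,k_1-1}(\mathcal S)^2\ge b+o_p(1),$$
and likewise for columns. Hence $\sigma^{-1}=O_p(1)$. The rest of Assumption A follows from $s,e\in L^2$ and $e\in\mathsf N_0$. ∎

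**Lemma B.1.** *For $m=0,1,2,3$, we have $\mathsf K_m^\perp=\mathsf N_m$.*

*Proof.* Let $y\in\mathsf N_m$ and $h\in\mathsf K_m$. Then $\mathbb E(yh)=\mathbb E\langle\mathcal Y,\mathcal H\rangle$. By (B.1), this is zero, on letting $n\to\infty$ and then $q\to\infty$.

Conversely, let $y\notin\mathsf N_m$ with $\mathbb Ey^2=1$. We construct $h\in\mathsf K_m$ with $\mathbb E(yh)>0$.

Along some sequence of sample sizes with $n\to\infty$, we have $\mathbb E|\mathcal Y|_m^2\ge2\tau>0$. From a finite net, select measurably a unit atom of type $m$ whose inner product with $\mathcal Y$ is at least $|\mathcal Y|_m/2$. Multiply it by $|\mathcal Y|_m$ and call the result $\mathcal Z$. Then
$$\mathbb E\|\mathcal Z\|^2\le1,\qquad \mathbb E\langle\mathcal Y,\mathcal Z\rangle\ge\tau .$$
Write $Z_z$ for its entry at $z$, extended by zero outside the sample. The extension is an atom on $\mathbb Z^3$. Define
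$$h_n=N^{-1}\sum_zZ_z\circ\theta_{-z}.$$
Stationarity and Jensen's inequality give $\mathbb E(yh_n)\ge\tau$ and $\mathbb Eh_n^2\le1$. A subsequence converges weakly to some $h$ with $\mathbb E(yh)\ge\tau$.

Fix a box $\Lambda$. For an array $\mathcal U$ on $\Lambda$, let $\nu(\mathcal U)$ be the infimum of $\sum_a\|\mathcal U_a\|$ over finite decompositions $\mathcal U=\sum_a\mathcal U_a$ into atoms of type $m$. This is a norm. We have
$$h_n|_\Lambda=N^{-1}\sum_z(Z_{z+z'}\circ\theta_{-z})_{z'\in\Lambda}.$$
Every summand is an atom. Only $N'=N\{1+o(1)\}$ translates of $\Lambda$ meet the sample. The Cauchy–Schwarz inequality and stationarity give
$$\mathbb E\,\nu(h_n|_\Lambda)^2\le\frac{N'}{N^2}\sum_z\frac1{|\Lambda|}\sum_{z'\in\Lambda}\mathbb EZ_{z+z'}^2\le\frac{N'}N .$$

The map $h\mapsto\{\mathbb E\nu(h|_\Lambda)^2\}^{1/2}$ is a continuous seminorm on $L^2$, so it is weakly lower semicontinuous. Thus $\mathbb E\nu(h|_\Lambda)^2\le1$ for every box $\Lambda$.

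We finish with Maurey's sampling argument. Suppose $\mathcal U=\sum_a\mathcal U_a$ and $v=\sum_a\|\mathcal U_a\|$. Draw $q$ indices independently with probabilities $\|\mathcal U_a\|/v$, and average the corresponding arrays $v\,\mathcal U_a/\|\mathcal U_a\|$. The average has mean $\mathcal U$ and mean squared error at most $v^2/q$. Hence $d_{m,q}(\mathcal U)^2\le\nu(\mathcal U)^2/q$.

It follows that $\mathbb E\,d_{m,q}(h|_\Lambda)^2\le1/q$ for every box, so $h\in\mathsf K_m$. ∎

## C Proof of Theorem 3.3: minimax rate

**Upper bound.** The bound on $|\mathcal E|_0$ is Lemma C.1. Two errors are independent unless they share at least two indices. Therefore $\mathbb E\|\mathcal E\|^2\le\sqrt K$ and
$$\operatorname{Var}(\|\mathcal E\|^2)\le K(T+p_1+p_2)/N\le3K/n^2 .$$
By the inequalities of Chebyshev and Markov, outside an event of probability $O(n^{-2})$ the quantity $\kappa$ is bounded and $\kappa\rho\le\delta_0$. In that case (3.1) gives
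$$\|\hat P_1^{(l)}-P_1\|\lesssim\|\Xi\|+|\mathcal E|_0^2 .$$
For fixed $i$, the covariance matrix of $(e_{tij})_{t,j}$ has absolute row sums at most $\sqrt K(T+p_2)$. Since $\Xi_{ii'}=N^{-1}\sum_{t,j}e_{tij}s_{ti'j}$,
$$\mathbb E\|\Xi\|_F^2\le\sqrt K\,\|\mathcal S\|^2(T^{-1}+p_2^{-1}).$$
The loss is at most one, and $n^{-2}\le T^{-1}+p_2^{-1}+p_1^{-2}$. This proves the upper bound.

**Lower bound $T^{-1}+p_2^{-1}$.** Put $\tau^2=T^{-1}+p_2^{-1}\le1/4$. Consider
$$x_{tij}=r_i+\eta_{ti}+\gamma_{ij},\qquad r_i=1+\tau\omega_i,$$
with standard normal $\eta_{ti},\gamma_{ij}$ and a prior of independent uniform signs $\omega_i$. Each such model belongs to $\mathcal P$. The mean of row $i$ has law $\mathcal N(r_i,\tau^2)$. It is independent of the centred row, whose law does not involve $r_i$.

Let $r'$ be a conditionally independent draw from the posterior, with signs $\omega_i'$ and projector $P_1'$. The pairs $(\omega_i,\omega_i')$ are i.i.d., and $\Pr(\omega_i\ne\omega_i')$ is an absolute constant in $(0,1)$. By Lagrange's identity,
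$$\|P_1-P_1'\|^2=\frac{\sum_{i<i'}(r_ir'_{i'}-r_{i'}r'_i)^2}{\|r\|^2\|r'\|^2}.$$
A summand is at least $\tau^2$ if exactly one of its two signs differs between $\omega$ and $\omega'$. The denominator is at most $6p_1^2$. Thus $\mathbb E\|P_1-P_1'\|^2\gtrsim\tau^2$. For any estimator, this expectation is at most four times the Bayes risk.

**Lower bound $p_1^{-2}$.** Choose $\phi>1$ with $\phi^2-\phi^{-2}=1/p_1$. Let $f_t$ and $\eta_t$ be independent standard normal variables, and compare
$$x_{tij}=r_if_t+\mathbf 1\{i=2\}\eta_t,\qquad r=\sqrt{p_1}(\phi,\phi^{-1},0,\dots,0)^\top,$$
$$x_{tij}=r_i'f_t+\mathbf 1\{i=1\}\eta_t,\qquad r'=\sqrt{p_1}(\phi^{-1},\phi,0,\dots,0)^\top .$$
The two Gaussian laws of the data coincide. The projectors are at distance
$$\frac{\phi^2-\phi^{-2}}{\phi^2+\phi^{-2}}\ge\frac1{3p_1}.$$
Under one of the two models, any estimator therefore errs by at least $1/(6p_1)$ with probability at least $1/2$.

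Regard $(f_t)$ as drawn from a prior. Given $(f_t)$, we have $\sigma^2=\|\mathcal S\|^2=(\phi^2+\phi^{-2})T^{-1}\sum_tf_t^2$. For large $T$, the prior gives $\mathcal P$ mass at least $3/4$. The maximal risk over $\mathcal P$ is thus at least $1/(144p_1^2)$. Combining the two lower bounds completes the proof. ∎

**Lemma C.1.** *Errors of the form in Assumption C satisfy $\mathbb E|\mathcal E|_0^4\lesssim K/n^2$, with an absolute constant.*

*Proof.* We use two known inequalities for a $p\times p'$ matrix $Y$ with independent centred entries. Latała (2005) proved
$$\mathbb E\|Y\|\lesssim\max_i\Big(\sum_j\mathbb Ey_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb Ey_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb Ey_{ij}^4\Big)^{1/4}.$$
The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) gives
$$\mathbb E\|Y\|^4\lesssim(\mathbb E\|Y\|)^4+\mathbb E\max_{i,j}y_{ij}^4 .$$
If the fourth moments are $O(K)$, these imply
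$$\mathbb E\|Y\|^4\lesssim K(p+p')^2. \tag{C.1}$$

Apply the Hoeffding decomposition to each $e_{tij}$ in its four arguments. This writes $\mathcal E$ as a sum of fifteen arrays, indexed by the nonempty sets $I\subset\{\eta,\zeta,\gamma,\varepsilon\}$. The entries of the array $\mathcal Y$ indexed by $I$ depend only on the arguments in $I$. They integrate to zero in each of those arguments and have fourth moments $O(K)$. By symmetry of the modes, two cases suffice.

*Case 1: $I=\{\gamma\}$.* Each $Y_t$ has independent centred entries, and $|\mathcal Y|_0^2\le N^{-1}\sum_t\|Y_t\|^2$. Jensen's inequality and (C.1) give
$$\mathbb E|\mathcal Y|_0^4\lesssim K(p_1^{-1}+p_2^{-1})^2 .$$

*Case 2: $\varepsilon\in I$, or $\{\eta,\zeta\}\subset I$.* We use $|\mathcal Y|_0^2\le\|M_3(\mathcal Y)\|$. If $t\ne t'$ and $(i,j)\ne(i',j')$, then
$$\mathbb E(y_{tij}y_{t'ij}y_{ti'j'}y_{t'i'j'})=0 .$$
Indeed, $\varepsilon_{tij}$ appears only in the first factor. The same is true of $\eta_{ti}$ if $i\ne i'$, and of $\zeta_{tj}$ if $j\ne j'$.

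Each off-diagonal entry of $M_3(\mathcal Y)$ therefore has second moment $O(Kp_1p_2/N^2)$. Each diagonal entry has mean $O(\sqrt K/T)$ and variance $O\{Kp_1p_2(p_1+p_2)/N^2\}$. Subtract the diagonal matrix of means and bound the rest by its Frobenius norm. This gives
$$\mathbb E\|M_3(\mathcal Y)\|^2\lesssim K\Big(\frac1{T^2}+\frac1{p_1p_2}+\frac{p_1+p_2}N\Big)\lesssim\frac K{n^2}.\qquad∎$$

## D Proof of Theorem 3.4: asymptotic distribution

**Reduction to the linear term.** By the ergodic theorem, $\sigma$ and $\|\mathcal S\|$ converge in probability to positive constants, and
$$\hat\Sigma=(Tp_2)^{-1}\sum_tF_tC^\top CF_t^\top\stackrel p\longrightarrow\Sigma_1 .$$
Given all the $\xi_t,\alpha_i,\beta_j$, the errors have the form in Assumption C. Hence $\kappa=O_p(1)$, and $\rho^2=O_p(1/n)$ by Lemma C.1.

The conditional covariance matrix of all the errors has norm at most $\sqrt K(T+p_1+p_2)$. Thus the matrix $L$ in (3.2) satisfies
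$$p_1^{-1}R^\top L=N^{-1}\sum_{t,i,j}r_ie_{tij}(F_tc_j)^\top\hat\Sigma^{-1}=O_p(1/n),$$
so $\|P_1L\|=O_p(\sqrt{p_1}/n)$. Multiplying (3.1) by $R$ shows that $\Delta=\hat R\hat H-R-L$ satisfies
$$p_1^{-1}\|\Delta\|_F^2=O_p(n^{-2}).$$

Redefine $\Delta=0$ outside the event $\{\sigma>0,\ \kappa\rho\le\delta_0\}$. This event has probability tending to one and is invariant under row permutations. On it, all eigenprojectors are unique, so the rows $\Delta_i$ are exchangeable. For $A>1$, it follows that
$$\Pr(\|\Delta_i\|>A/n)\le\Pr(p_1^{-1}\|\Delta\|_F^2>A/n^2)+1/A .$$
Consequently,
$$\hat H^\top\hat r_i-r_i=\hat\Sigma^{-1}\frac1{Tp_2}\sum_{t,j}\psi_{tj}+O_p(1/n). \tag{D.1}$$
The growth condition gives $1/n=o(T^{-1/2}+p_2^{-1/2})$.

**Limit of the linear term.** Put $z_{tj}=\psi_{tj}-\psi_t^{(1)}-\psi_j^{(2)}$. Given $\alpha_i$ and $(\xi_t,\eta_{ti})_t$, the sums $\sum_tz_{tj}$ are centred and independent across $j$. Therefore
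$$\mathbb E\Big\|\frac1{Tp_2}\sum_{t,j}z_{tj}\Big\|^2=\frac1{p_2}\mathbb E\Big\|\frac1T\sum_tz_{t1}\Big\|^2=o(1/p_2).$$
For the last step, note that $(z_{t1})_t$ is centred, stationary and ergodic given $(\alpha_i,\beta_1,\gamma_{i1})$. The mean ergodic theorem and dominated convergence then apply.

Given $\alpha_i$, the sequences $(\psi_t^{(1)})$ and $(\psi_j^{(2)})$ are independent. The second is i.i.d. and centred. The first is a stationary, ergodic, square-integrable martingale difference sequence, because the errors are centred given $(\xi_t,\alpha_i,\beta_j)$.

The classical central limit theorem and that of Billingsley (1961) show that $T^{-1/2}\sum_t\psi_t^{(1)}$ and $p_2^{-1/2}\sum_j\psi_j^{(2)}$ converge, given $\alpha_i$, to independent centred normal vectors with covariances $V_{1i}$ and $V_{2i}$.

For fixed $\alpha_i$, all eigenvalues of $V_{1i}/T+V_{2i}/p_2$ are of order $T^{-1}+p_2^{-1}$. The result follows from (D.1), Slutsky's theorem and integration over $\alpha_i$. ∎

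## E Proof of Theorem 3.5: the second pass

Consider the array $(a_i^\top\zeta_{tj})$. Its slices at fixed $i$ have independent centred entries. Its matrices $M_2$ and $M_3$ are $N^{-1}$ times sums of Gram matrices of these slices. By (C.1), its norms $|\cdot|_2$ and $|\cdot|_3$ are $O_p(n^{-1/2})$.

The same argument gives this bound for $(b_j^\top\eta_{ti})$ in mode 3, for $(h_t^\top\gamma_{ij})$ in mode 2, and for $(\varepsilon_{tij})$ in both. By Theorem 3.1 and Lemma C.1, also $\|\hat{\mathcal S}^{(1)}-\mathcal S\|=O_p(n^{-1/2})$.

The mode-2 unfolding of the residual is therefore within $O_p(n^{-1/2})$ of that of $(b_j^\top\eta_{ti})$. With probability tending to one, the latter has range projector $\Pi_2$ and a $q_2$th singular value bounded away from zero. Mode 3 is analogous. Lemma A.1(c) gives
$$\|\hat\Pi_m-\Pi_m\|=O_p(n^{-1/2}),\qquad m=2,3 .$$

Let $\mathcal S'$ and $\mathcal E'$ be $\mathcal S$ and $\mathcal E$ multiplied by $I-\hat\Pi_m$ in modes 2 and 3. Then
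$$\|\mathcal S'-\mathcal S^\dagger\|=O_p(n^{-1/2}),\qquad |\mathcal E'|_0\le|\mathcal E|_0,\qquad \|\mathcal E'\|\le\|\mathcal E\| .$$
By E.3, with probability tending to one $\mathcal S'$ has row projector $P_1$, ranks $(k_1,k_2)$, and a value of $\sigma$ bounded away from zero. Theorem 3.1 is deterministic, so it applies to $\mathcal S'+\mathcal E'$. Since projectors are idempotent, the matrix $\Xi$ for these data equals $E_{(1)}(S'_{(1)})^\top$. Hence
$$\|\check P_1-P_1\|=O_p\big(\|E_{(1)}(S'_{(1)})^\top\|+1/n\big).$$

The array $\mathcal S'-\mathcal S^\dagger$ has mode-2 rank at most $2k_2$. Lemma A.1(a), with $W$ its column projector, gives
$$\|E_{(1)}(S'_{(1)}-S^\dagger_{(1)})^\top\|\le2k_2|\mathcal E|_0\|\mathcal S'-\mathcal S^\dagger\|=O_p(1/n).$$

Finally, $\sum_jb_js^\dagger_{tij}=0$ and $\sum_th_ts^\dagger_{tij}=0$. Only the errors $a_i^\top\zeta_{tj}+\varepsilon_{tij}$ therefore contribute to $E_{(1)}(S^\dagger_{(1)})^\top$. For fixed $i$ they are uncorrelated over $(t,j)$, so
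$$\mathbb E\|E_{(1)}(S^\dagger_{(1)})^\top\|_F^2\lesssim(Tp_2)^{-1}\le n^{-2}.\qquad∎$$

## F Proof of Theorem 3.6: factor numbers

**Part 1.** For any representation (1.1), the matrix $A_S$ of Section A has rank at most $k_1$. Taking $W=\hat M_2$ in (A.1) gives
$$\lambda_{k_1+1}(G_1)^{1/2}\le\|\mathcal X\||\mathcal E|_0,$$
and the same holds for columns. This proves the first inequality.

For the second, take $\hat P_1^{(0)}\mathcal X\hat P_2^{(0)}$ as the common component. The error is
$$(I-\hat P_1^{(0)})\mathcal X+\hat P_1^{(0)}\mathcal X(I-\hat P_2^{(0)}).$$
By Lemma A.1(d) and its column version, each term has norm $|\cdot|_0$ at most $\mu^{1/4}$.

**Part 2.** We have $\lambda_1(G_m)\le\|\mathcal X\|^4=O_p(1)$. By Theorem 3.1(1), $1/\lambda_{k_m}(G_m)=O_p(1)$ and $\lambda_{k_m+1}(G_m)=O_p(\delta)$.

The ratios at $j<k_m$ are at most $\lambda_1(G_m)/\lambda_{k_m}(G_m)=O_p(1)$. Those at $j>k_m$ are all at most $\lambda_{k_m+1}(G_m)/\delta=O_p(1)$. The ratio at $j=k_m$ tends to infinity in probability, so it is the largest with probability tending to one. ∎
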